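# Hellinger differentiability of the index density in a single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contiguity arguments in single-index regression use the assumption that the density of the index $\theta^\top X$ is Hellinger differentiable in the direction $\theta$. We ask in how many directions this assumption can fail. For $p=2,3,4$ covariates we construct a uniform distribution on a compact set for which it fails in every direction. For this design every index has infinite Fisher information, and index samples from two directions at distance $n^{-1/2}$ are asymptotically singular. For $p\ge5$ we construct a uniform design whose exceptional directions have Hausdorff dimension four. This is the worst case: for every compactly supported square-integrable design density, the exceptional set has four-dimensional Hausdorff measure zero. For compactly supported densities with $\alpha\in(0,2)$ derivatives in $L_2$, the critical number four becomes $4-2\alpha$, and the extremal densities can be taken Hölder of order $\alpha$. The main tool is a digit construction of sets whose projections have gaps in many directions.

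*Key words and phrases.* Contiguity; Fisher information; exceptional directions; Behrend construction.

## 1. Introduction

In the single-index model $Y=\varrho(\theta_0^\top X)+\varepsilon$, the covariate vector $X$ has dimension $p\ge2$, and $\theta_0$ lies in the set $\Theta$ of unit vectors with positive first coordinate. Koul, Müller and Schick ("KMS" 2017) estimate the distribution function of $\varepsilon$ from the residuals of a smoother applied to estimated indices. To expand their estimator they pass from estimated to true indices by contiguity. For this step they impose the following condition on the density $g_\theta$ of $\theta^\top X$.

**(G2)** There is a square-integrable function $\dot g_{\theta_0}$, with values orthogonal to $\theta_0$, such that
$$\int\Big(\sqrt{g_\theta(s)}-\sqrt{g_{\theta_0}(s)}-(\theta-\theta_0)^\top\dot g_{\theta_0}(s)\Big)^2ds=o(\|\theta-\theta_0\|^2)$$
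as $\theta\to\theta_0$ in $\Theta$.

The direction $\theta_0$ is unknown, and projecting a distribution tends to smooth it. It is therefore natural to ask whether (G2) holds automatically at most directions. Two familiar designs show that the dimension matters.

EXAMPLE 1. Let $X$ be uniform on $[0,1]^2$, as in Example 2 of KMS, and let $\theta=(\cos\phi,\sin\phi)^\top$ with $0<\phi<\pi/2$. Near the right endpoint $b=\cos\phi+\sin\phi$ of its support, $g_\theta(s)$ equals $(b-s)_+/(\cos\phi\sin\phi)$. Unless $\phi=\pi/4$, the derivative of $\sqrt{g_\theta(s)}$ in $\phi$ has exact order $(b-s)^{-1/2}$. This is not square-integrable, so (G2) fails.

EXAMPLE 2. Let $X$ be uniform on a unit ball with center $x_0\ne0$. Then $g_\theta(s)$ is proportional to $(1-(s-\theta^\top x_0)^2)_+^{(p-1)/2}$. This location family has finite Fisher information exactly when $p\ge4$. Thus (G2) holds everywhere if $p\ge4$, and only at directions parallel to $x_0$ if $p\le3$.

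Example 2 suggests that four covariates are enough, at least for uniform designs. We show that they are not: there is a compact set in $\mathbb R^4$ whose uniform distribution violates (G2) in every direction, and by a power of $\|\theta-\theta_0\|$. We also determine, in each dimension, how large the exceptional set can be for compactly supported designs of given Sobolev smoothness.

The Sobolev regularity of projections is well understood; see Falconer (1982), Peres and Schlag (2000), and the survey by Falconer (2026). Lions and Villani (1995) showed that the square root of a nonnegative function with two derivatives in $L_2$ has one derivative in $L_4$. For compactly supported square-integrable densities and $p\ge5$, these results together give finite Fisher information for location in almost every direction. Our upper bound refines this argument. For sums of independent variables, Bobkov, Chistyakov and Götze (2014) showed that three summands with densities of bounded variation suffice for finite Fisher information.

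Our main contribution is the matching lower bound for uniform and Hölder designs. It requires a set that is nearly missed by many hyperplanes passing through its own points. A discrete relative is the minimal distance problem of Cohen, Pohoata and Zakharov (2025). Its sharp exponent was found by Pohoata (2026), building on Hunter, Pohoata, Verstraëte and Zhang (2026). Pohoata's planar configuration, thickened to scale $\delta$, surrounds by gaps a part of area about $\delta$ for each of about $\delta^{-1/2}$ slopes. In the plane our construction does this for a part of area nearly $\delta^{1/2}$ for each of nearly $\delta^{-1}$ slopes, and it works in every dimension.

Like the last two papers, we complete a square to exclude incidences. The use of a positive definite quadratic form in many digits goes back to Behrend (1946). Arguing at the first differing digit is familiar from Ruzsa (1984), and Bhowmick and Gottwald (2026) use quadratic digit corrections in a problem on strips. The additional device here is to pair each block of digits of a point with many different blocks of digits of a slope.

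Section 2 states the results, and Section 3 applies them to the contiguity step of KMS. Section 4 contains the digit construction, which Section 5 turns into a design. The proofs are completed in Section 6.

## 2. Main Results

Let $X$ have density $q$ and characteristic function $\hat q$. For $0\le\alpha<2$ we use a weak condition for the upper bounds and a stronger one for the examples.

**(W$_\alpha$)** The density $q$ has compact support, and $\int(1+\|\xi\|)^{2\alpha}|\hat q(\xi)|^2\,d\xi$ is finite.

**(U$_\alpha$)** If $\alpha=0$, then $q$ is the uniform density on a compact set which is the closure of its interior. If $\alpha>0$, then $q$ satisfies (W$_\alpha$) and belongs to the Hölder class $C^\alpha(\mathbb R^p)$.

Every bounded density with compact support satisfies (W$_0$). For densities $g$ and $\tilde g$ on the line, write $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$.

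**Theorem 2.1.** *Let $p\ge2$, $0\le\alpha<2$ and $\gamma>\alpha+(p-1)/2$. There are a density $q$ satisfying (U$_\alpha$) and a constant $c>0$ such that*
$$H^2(g_\theta,g_{\theta_0})\ge c\|\theta-\theta_0\|^\gamma\quad\text{and}\quad H^2\big(g_{\theta_0}(\cdot-r),g_{\theta_0}\big)\ge c\,r^\gamma\tag{2.1}$$
*for all unit vectors $\theta,\theta_0$ with $\|\theta-\theta_0\|\le c$ and all $0<r\le c$.*

To treat smaller exponents, set
$$E_\gamma=\Big\{\theta_0\in\Theta:\ \limsup_{\theta\to\theta_0}\frac{H^2(g_\theta,g_{\theta_0})}{\|\theta-\theta_0\|^\gamma}=\infty\Big\}.$$
Condition (G2) fails at every point of $E_2$. We denote $\beta$-dimensional Hausdorff measure by $\mathcal H^\beta$.

**Theorem 2.2.** *Let $p\ge2$, $0\le\alpha<\gamma\le2$ and $\beta=2(\gamma-\alpha)$.*

*(i) If $q$ satisfies (W$_\alpha$), then $\mathcal H^\beta(E_\gamma)=0$. Moreover, for all $\theta_0$ outside an $\mathcal H^{4-2\alpha}$-null set, (G2) holds and $g_{\theta_0}$ is continuously differentiable with finite Fisher information for location.*

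*(ii) There is a density $q$ satisfying (U$_\alpha$) for which $E_\gamma$ has Hausdorff dimension $\min(\beta,p-1)$.*

Under (W$_\alpha$), the largest possible dimension of the set on which (G2) fails is therefore $\min(4-2\alpha,p-1)$. Part (i) also shows that the exponent $\alpha+(p-1)/2$ in Theorem 2.1 cannot be lowered when it is at most two.

**Remark 2.1.** Let $p\ge3$ and assume (W$_0$). Expansion (6.3) below, with $\gamma=1$, gives $\int(g_\theta-g_{\theta_0})^2=O(\|\theta-\theta_0\|^2)$ for almost every $\theta_0$. A region on which $g_{\theta_0}$ is bounded away from zero contributes at most this order to $H^2$. So Theorem 2.1 cannot be obtained by adding oscillations to a positive background. They have to be placed where $g_{\theta_0}$ is very small, for all $\theta_0$ at once.

## 3. An application

Besides (G2), KMS require in their condition (G1) that $g_{\theta_0}$ be bounded, and bounded away from zero on a compact interval $I$. Let $G_\theta^n$ be the joint distribution of $n$ independent copies of $\theta^\top X$.

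**Corollary 3.1.** *Let $p\ge2$ and $0\le\alpha<2$.*

*(a) Suppose $p+2\alpha\ge5$ and (W$_\alpha$) holds. Then for almost every $\theta_0$, (G2) holds, and (G1) holds for every compact interval on which the continuous density $g_{\theta_0}$ is positive. For these $\theta_0$, the sequences $G^n_{\theta_n}$ and $G^n_{\theta_0}$ are mutually contiguous whenever $\theta_n=\theta_0+O(n^{-1/2})$.*

*(b) Suppose $p+2\alpha<5$. Then some design satisfying (U$_\alpha$) has the following properties at every $\theta_0$. Condition (G1) holds for some interval, (G2) fails, and $g_{\theta_0}$ has infinite Fisher information. If $\theta_n\to\theta_0$ and $\liminf n^{1/2}\|\theta_n-\theta_0\|>0$, then the total variation distance between $G^n_{\theta_n}$ and $G^n_{\theta_0}$ tends to one.*

PROOF. In (a) we have $4-2\alpha\le p-1$, so the exceptional set in Theorem 2.2(i) has surface measure zero. Hellinger differentiability implies mutual contiguity along such sequences; see van der Vaart (1998), Theorem 7.2 and Example 6.5.

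For (b), use Theorem 2.1 with $\gamma<2$. The density $q$ is bounded, has compact support, and is bounded away from zero on some ball. This gives (G1). The first inequality in (2.1) rules out (G2). The second rules out a finite Fisher information $\mathcal I$, which would bound its left-hand side by $\mathcal Ir^2/4$. Finally, the Hellinger affinity of the two product measures is
$$\big(1-H^2(g_{\theta_n},g_{\theta_0})/2\big)^n\le\exp\big(-cn\|\theta_n-\theta_0\|^\gamma/2\big)\to0.\qquad\square$$

In case (a), condition (G2) can thus be deleted from Theorem 2.1 of KMS for almost every $\theta_0$. In case (b), the contiguity used in their proof is false. We do not claim that their expansion itself fails for these designs.

**Remark 3.1.** Take $p=4$ and $0<\epsilon<2/3$. The same calculation gives a uniform design for which directions at distance $n^{-2/3+\epsilon}$ can be distinguished consistently from the $n$ index values alone. By Theorem 2.2(i) with $\gamma=3/2$, this is impossible under (W$_0$) at distance $o(n^{-2/3})$ from almost any $\theta_0$.

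## 4. Sets with gaps in many projections

Put $d=p-1$. Fix integers $L\ge1$ and $N\ge L+6$, and set $k=2N^2$. For a large integer $m$, let
$$B=2^m,\qquad Q=B^N,\qquad \delta=B^{-2}Q^{-k},\qquad \mu=m-\lceil\sqrt m\,\rceil .$$
In this section, order symbols refer to $m\to\infty$, with constants depending only on $p$, $L$ and $N$.

A *word* is an array $z=(z_{ab})_{a,b\in\mathbb Z}$ with
$$z_{ab}\in\{0,\dots,2^\mu-1\}^d\quad\text{if }L\le b\le k\text{ and }0\le b-a<L,$$
and $z_{ab}=0$ otherwise. In particular, $z_{ab}=0$ for $a\le0$. We call $a+b$ the *level* of the entry $z_{ab}$. A word determines the slope
$$y(z)=\sum_{a,b}z_{ab}\,Q^{-b}B^{b-a}\in[0,1)^d .$$
The slopes form the set $\mathcal Y$ of all vectors whose coordinates are sums of distinct powers $2^{-i}$ with $i$ in
$$J=\{m(Nb-j)-j':\ L\le b\le k,\ 0\le j<L,\ 0\le j'<\mu\}.$$
The set $J$ has exactly $L\mu$ elements in each interval $(mN(b-1),mNb]$ with $L\le b\le k$.

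**Proposition 4.1.** *For all large $m$ there are compact sets $A_z\subset[0,B^{-3}]^d\times[0,1]$, one for each word $z$, with*
$$\operatorname{vol}(A_z)\ge\delta^{d(L+16)/(2N)}\tag{4.1}$$
*and the following property. For all words $z,z'$ and all $(x,t)\in A_z$ and $(x',t')\in A_{z'}$, the number*
$$\Delta=t-t'+(x-x')^\top y(z)$$
*satisfies either $|\Delta|\le C\delta$ or $|\Delta|\ge B^2\delta$. The constant $C$ depends only on $p$, $L$ and $N$.*

PROOF. Set $\bar z_{ab}=z_{ab}\mathbf 1[a+b<k]$. For $1\le w\le k$, let $y_w(z)$ be the part of the sum defining $y(z)$ that comes from levels below $w$. For integers $b$ with $w/2\le b\le k$, and with $a=w-b$, define
$$u^w_b(z)=\sum_{i\ge0}\bar z_{a,b+i}B^{-i},\qquad v^w_b(z)=\sum_{i\ge0}z_{a+i,b}B^{-i}.$$
Stack these over $b$ into vectors $u^w(z)$ and $v^w(z)$. Let $A_z$ consist of all $(x,t)\in[0,B^{-L-2}]^d\times[0,1]$ such that
$$Q^ax-\sum_b\bar z_{ab}B^{a-b}\in B^3\mathbb Z^d+[0,B^{-L-2}]^d,\qquad a=1,\dots,k/2,\tag{4.2}$$
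$$Q^w\big(t+x^\top y_w(z)\big)+\tfrac12\|u^w(z)\|^2\in B^3\mathbb Z+[0,B^{-2}],\qquad w=1,\dots,k.\tag{4.3}$$
Note that (4.2) then holds for all $a\le0$ as well.

We first bound the volume. An interval of length $\lambda\ge4P$ contains at least $\lambda/(2P)$ members of any $P$-periodic family of intervals shorter than $P$. In each coordinate of $x$, the $a$-th condition in (4.2) selects intervals of length $B^{-L-2}Q^{-a}$ with period $B^3Q^{-a}$. The intervals from the preceding step are $B^{N-L-5}\ge4$ periods long. Hence each step retains, in whole intervals, a fraction at least $B^{-L-5}/2$. For fixed $x$, each condition in (4.3) likewise retains a fraction at least $B^{-5}/2$ of the values of $t$. Thus
$$\operatorname{vol}(A_z)\ge2^{-dk/2-k}B^{-d(L+2)-dk(L+5)/2-5k}.$$
Since $L+2<k/2$, this exceeds $B^{-dk(L+16)/2}$ for large $m$, which proves (4.1).

Now let $w$ be the largest integer not exceeding $k$ such that $z$ and $z'$ agree at all levels below $w$. Then $w\ge1$ and $y_w(z)=y_w(z')$. Abbreviate $u=u^w(z)$, $u'=u^w(z')$ and $v=v^w(z)$, and continue to write $a=w-b$. A nonzero entry of level at least $w$ has second index at least $w/2$, so
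$$Q^w\big(y(z)-y_w(z)\big)=\sum_{w/2\le b\le k}Q^a\,B^{b-a}v_b .$$
Here $B^{b-a}v_b=\sum_{a'\ge a}z_{a'b}B^{b-a'}$ is an *integer* vector with coordinates in $[0,B^L)$.

In each term we have $a\le k/2$, so we may subtract the relations (4.2) for $x$ and $x'$. The entries of level below $w$ cancel, and we obtain
$$Q^a(x-x')\in B^{a-b}(u_b-u'_b)+B^3\mathbb Z^d+[-B^{-L-2},B^{-L-2}]^d .$$
Taking the inner product with $B^{b-a}v_b$ and summing over $b$ gives
$$Q^w(x-x')^\top\big(y(z)-y_w(z)\big)\equiv(u-u')^\top v+O(B^{-2})\pmod{B^3}.$$
Adding the difference of the two relations (4.3) completes the square:
$$Q^w\Delta\equiv\tfrac12\|u'-v\|^2-\tfrac12\|u-v\|^2+O(B^{-2})\pmod{B^3}.\tag{4.4}$$

If $w=k$, then $u=u'=0$, and $Q^k\Delta$ is within $O(B^{-2})$ of $B^3\mathbb Z$. Hence $|\Delta|=O(\delta)$ or $|\Delta|\ge Q^{-k}=B^2\delta$.

If $w<k$, let $\zeta$ and $\zeta'$ be the stacked entries of level $w$ of $z$ and $z'$. They are distinct integer vectors. Both $u$ and $v$ are within $O(2^\mu/B)=o(1)$ of $\zeta$, and $u'$ is within $o(1)$ of $\zeta'$. The right-hand side of (4.4) therefore lies between $1/2-o(1)$ and $O(B^2)$. For large $m$ its distance from $B^3\mathbb Z$ is at least $1/4$, and so $|\Delta|\ge Q^{-w}/4\ge Q^{-k}$. $\square$

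To reach other directions we shear these sets. For $y_0\in[-1,1]^d$ and a cyclic permutation $\Pi$ of the $p$ coordinates, consider the volume-preserving map $\Phi(x,t)=\Pi(x,t-x^\top y_0)$. The *piece* belonging to $(y_0,\Pi)$ is the closed $\delta$-neighborhood $G$ of its *core* $\Phi(\bigcup_zA_z)$. Let $G_z\subset G$ be the closed $\delta$-neighborhood of $\Phi(A_z)$.

Suppose that the unit vector $\theta_0$ is proportional to $\Pi(\eta,1)$, where $\eta\in[-1,1]^d$ and $\|\eta-y_0-y(z)\|_\infty\le\delta$. For $P\in G_z$ and $P'\in G$ we then have
$$\|(\eta,1)\|\,|\theta_0^\top(P-P')|=|\Delta|+O(\delta),$$
with $\Delta$ as in the proposition. Hence there is an $m_0(p,L,N)$ such that for $m\ge m_0$ the bound (4.1) holds, every piece lies in the ball of radius two about the origin, and
$$|\theta_0^\top(P-P')|\notin[B^{1/2}\delta,B^{3/2}\delta],\qquad P\in G_z,\ P'\in G.\tag{4.5}$$

## 5. Combining the pieces

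We need infinitely many pieces, placed so that their projections do not fill one another's gaps.

**Lemma 5.1.** *There are points $c_1,\dots,c_{4p}$ in the unit ball of $\mathbb R^p$ and a number $\kappa\in(0,1)$ with the following property. For any unit vectors $\theta_0$ and $v$, some index $i$ satisfies*
$$|\theta_0^\top c_i|\ge\kappa,\qquad|v^\top c_i|\ge\kappa,\qquad|\theta_0^\top(c_i-c_j)|\ge\kappa\quad\text{for all }j\ne i.$$

PROOF. Choose points with algebraically independent coordinates. Any $p$ of them are linearly independent. So are the differences $c_i-c_j$ along any $p$ edges of a forest on $\{1,\dots,4p\}$, because their determinant is a nonzero integer polynomial in the coordinates.

Join $i$ and $j$ if $\theta_0^\top(c_i-c_j)=0$. A spanning forest of this graph has at most $p-1$ edges, so at most $2(p-1)$ vertices are not isolated. At most $2(p-1)$ points are orthogonal to $\theta_0$ or to $v$. Thus all the listed quantities are positive for some $i$. The maximum over $i$ of their minimum is continuous in $(\theta_0,v)$, and compactness yields $\kappa$. $\square$

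A *stage* consists of integers $L,N,m$ as in Section 4, with $m\ge m_0(p,L,N)$ and $B^{1/4}>200/\kappa^2$, together with a nonempty set $T\subset[-1,1]^d$ such that $p\,\#T\le B^{7dk}$. Its pieces are those belonging to $(y_0,\Pi)$, with $y_0\in T$ and $\Pi$ any cyclic permutation. The stage *serves* a unit vector if that vector is proportional to $\Pi(\eta,1)$ for some $\Pi$ and some $\eta\in[-1,1]^d$ within sup-distance $\delta$ of $T+\mathcal Y$. Its *scale*, *range* and *exponent* are
$$\sigma=B^{-8dk},\qquad R=[\sigma\delta B^{3/4},\sigma\delta B^{5/4}],\qquad e=\frac{dL}{2N}+\frac{8d(p+4)}N .$$

**Proposition 5.1.** *Let $0\le\alpha<2$, and consider an infinite sequence of stages with strictly increasing values of $m$. There are a density $q$ satisfying (U$_\alpha$) and a constant $c>0$ with the following property. If one of the stages serves $\theta_0$, and $r$ lies in its range, then*
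$$H^2(g,g_{\theta_0})\ge c\,r^{\alpha+e}$$
*holds for $g=g_{\theta_0}(\cdot-r)$, and for $g=g_\theta$ whenever $\theta$ is a unit vector with $\|\theta-\theta_0\|=r$. Here $e$ is the exponent of that stage.*

PROOF. Put $\epsilon=\kappa/10$. Assign numbers $\tau_G\in(2^{-m},2^{1-m})$ to the pieces $G$ of each stage, at distance at least $\sigma$ from each other and from the endpoints. This is possible because $(B^{7dk}+1)\sigma\le1/B$. For every piece $G$ and every $i\le4p$, form the *copy*
$$(1+\epsilon\tau_G)c_i+\epsilon^2\sigma G .$$
It lies within distance $\kappa/5$ of $c_i$. Let $K$ be the union of all copies and the points $c_i$. Then $K$ is compact, is the closure of its interior, and lies in the ball of radius two.

If $\alpha=0$, let $q$ be uniform on $K$. If $\alpha>0$, fix a smooth probability density $\varphi$ supported in the unit ball, and write $\varphi_\rho=\rho^{-p}\varphi(\cdot/\rho)$. Let $q$ be proportional to the sum over all copies of
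$$\sigma\rho^\alpha\,\varphi_\rho*\mathbf 1_D,$$
where $\rho=\epsilon^2\sigma\delta$ and $D$ is the image of the core in the copy. Each convolution is supported in its copy, and its derivatives of order $j\le2$ are $O(\rho^{-j})$, uniformly over all copies. By interpolation, its norms in $C^\alpha$ and in the Sobolev space $W^{\alpha,2}$ are $O(\rho^{-\alpha})$. The sum of $\sigma$ over all copies is at most $4p\sum_m2^{-m}$. Hence $q$ satisfies (U$_\alpha$).

In both cases, (4.1) and $\sigma\ge\delta^{8d/N}$ show that the image $G_z^*$ of $G_z$ in any copy satisfies
$$P(X\in G_z^*)\ge c\,\sigma^{p+3}\delta^{\alpha+d(L+16)/(2N)}\ge c\,\delta^{\alpha+e},\tag{5.1}$$
with $c$ independent of the stage.

Now suppose that a stage serves $\theta_0$, and choose a piece $G$ and a word $z$ satisfying (4.5). Write $\theta=\theta_0+rv$, choose $i$ by Lemma 5.1, and let $G^*$ be the copy of $G$ at $c_i$. Consider projections on $\theta_0$. The center of another copy at $c_i$, with scale $\sigma'$, projects at least $10\epsilon^2\max(\sigma,\sigma')$ away from the center of $G^*$. The two copies have radii at most $2\epsilon^2\sigma$ and $2\epsilon^2\sigma'$. The same estimate with $\sigma'=0$ applies to $c_i$ itself. Everything attached to another $c_j$ projects at least $3\kappa/5$ away from $G^*$. Therefore
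$$|\theta_0^\top(x-x')|\ge\epsilon^2\sigma,\qquad x\in G^*,\ x'\in K\setminus G^*.\tag{5.2}$$

We claim that $\theta_0^\top G_z^*$ and $\theta^\top K$ are disjoint. Otherwise there are $x\in G_z^*$ and $x'\in K$ with
$$\theta_0^\top(x-x')=r\,v^\top x'.$$
The right-hand side is at most $2r<\epsilon^2\sigma$ in absolute value, so (5.2) forces $x'\in G^*$. Consequently $\kappa/2\le|v^\top x'|\le2$. The points $P\in G_z$ and $P'\in G$ corresponding to $x$ and $x'$ then satisfy
$$B^{3/4}\delta\le|\theta_0^\top(P-P')|=\frac{r|v^\top x'|}{\epsilon^2\sigma}\le2\epsilon^{-2}B^{5/4}\delta\le B^{3/2}\delta,$$
which contradicts (4.5).

Thus $g_\theta$ vanishes almost everywhere on $\theta_0^\top G_z^*$, and $H^2(g_\theta,g_{\theta_0})\ge P(X\in G_z^*)$. The assertion follows from (5.1) and $r\le\delta$. For the translated density, repeat the argument with $v^\top x'$ replaced by $1$. $\square$

## 6. Proofs of Theorems 2.1 and 2.2

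For a stage we write $\ell=m(Nk+2)$, so that $\delta=2^{-\ell}$.

**Proof of Theorem 2.1.** Take $L=N-6$, with $N$ so large that $\alpha+e\le\gamma$. Let $T$ consist of the vectors whose coordinates have the form $-j+\sum_{i\in J'}2^{-i}$, where $j\in\{0,1\}$ and $J'\subset\{1,\dots,\ell\}\setminus J$. As $m\to\infty$,
$$\frac{\log_2\#T}m=\frac{d\big(1+\ell-(k-L+1)L\mu\big)}m\to d\big(6k+2+L(L-1)\big)<7dk .$$
So we obtain a stage for every large $m$.

Since $T+\mathcal Y=\delta\mathbb Z^d\cap[-1,1)^d$, each of these stages serves every unit vector; choose $\Pi$ according to a coordinate of largest modulus. The ranges are $[2^{-m(a+1/4)},2^{-m(a-1/4)}]$ with $a=8dk+Nk+1$. Consecutive ranges overlap once $m\ge2a$, so they cover all small positive $r$. Proposition 5.1 now gives (2.1). $\square$

For the upper bound we assume (W$_\alpha$) and use the Fourier method of Falconer (1982) and Peres and Schlag (2000). With $j$ denoting multi-indices, set
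$$W(\xi)=\sup_{|j|\le3,\ \|\zeta\|\le2}|\partial^j\hat q(\xi+\zeta)|^2,\qquad V(\xi)=\int_{\|\xi'-\xi\|\le1}W(\xi')\,d\xi'.$$
Since $q$ has compact support, $\hat q$ equals its own convolution with a Schwartz function. The Cauchy–Schwarz inequality gives $W\le C|\hat q|^2*(1+\|\cdot\|)^{-p-5}$. Hence $(1+\|\xi\|)^{2\alpha}W(\xi)$ is integrable. We also have $|\partial^j\hat q(\xi+\zeta)|^2\le CV(\xi)$ for $|j|\le3$ and $\|\zeta\|\le1$.

**Lemma 6.1.** *Let $\alpha,\gamma,\beta$ be as in Theorem 2.2. Every unit vector $\theta_0$ outside an $\mathcal H^\beta$-null set satisfies*
$$\int_0^\infty(1+t)^{2\gamma}V(t\theta_0)\,dt<\infty,\tag{6.1}$$
$$\sup_{\theta\in\mathbb R^p,\ \|\theta-\theta_0\|\le r}\ \int_{1/r}^\infty V(t\theta)\,dt=o(r^{2\gamma})\quad\text{as }r\to0.\tag{6.2}$$

PROOF. Suppose that the Borel set where (6.1) fails has positive $\mathcal H^\beta$-measure. By Frostman's lemma (Mattila 1995, Theorem 8.8), it carries a nonzero finite measure $\lambda$ which gives mass at most $r^\beta$ to each ball of radius $r$. For fixed $\xi\neq0$, the set of $t\ge0$ with $\|\xi-t\theta_0\|\le1$ has length at most two and lies in $[0,1+\|\xi\|]$. It is empty unless $\theta_0$ is within $2/\|\xi\|$ of $\xi/\|\xi\|$. So the $\lambda$-integral of the left-hand side of (6.1) is at most
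$$C\int(1+\|\xi\|)^{2\gamma-\beta}W(\xi)\,d\xi<\infty,$$
a contradiction.

For (6.2), let $\lambda_M$ be the image of $\|\xi\|^{2\alpha}W(\xi)\mathbf 1[\|\xi\|\ge M]\,d\xi$ under $\xi\mapsto\xi/\|\xi\|$. Its total mass $|\lambda_M|$ tends to zero as $M\to\infty$. If $r\le1/4$, $\|\theta-\theta_0\|\le r$, $t\ge1/r$ and $\|\xi-t\theta\|\le1$, then $\|\xi-t\theta_0\|\le2tr$. This implies $\|\xi\|\ge1/(2r)$ and $\|\xi/\|\xi\|-\theta_0\|\le4r$. The left-hand side of (6.2) is therefore at most
$$3(2r)^{2\alpha}\,\lambda_{1/(2r)}\{\vartheta:\|\vartheta-\theta_0\|\le4r\}.$$

If (6.2) fails, there is thus a rational $\eta>0$ such that, for every $M$, some ball about $\theta_0$ of radius $\rho\le1$ has $\lambda_M$-mass above $\eta\rho^\beta$. Fix $\eta$ and $M$. By the Vitali covering lemma, we can select disjoint balls of this kind whose fivefold enlargements cover all such $\theta_0$. The $\beta$-th powers of the enlarged radii sum to at most $5^\beta|\lambda_M|/\eta$. Letting $M\to\infty$ proves the claim. $\square$

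**Proof of Theorem 2.2(i).** Fix $\theta_0$ satisfying (6.1) and (6.2), and write $g=g_{\theta_0}$. We let $\theta=\theta_0+h$ vary in $\mathbb R^p$, and set $r=\|h\|$ and $\nu=\lfloor\gamma\rfloor$. For $|j|\le2$, define
$$\psi_j(s)=E[X^j\mid\theta_0^\top X=s]\,g(s).$$
Its Fourier transform is $i^{-|j|}\partial^j\hat q(t\theta_0)$, so $\psi_j\in W^{\gamma,2}(\mathbb R)$ by (6.1). We claim that
$$g_\theta=\sum_{|j|\le\nu}\frac{(-h)^j}{j!}\psi_j^{(|j|)}+\rho_h,\qquad\|\rho_h\|_1+\|\rho_h\|_2=o(r^\gamma).\tag{6.3}$$

The Fourier transform of $\rho_h$ is the remainder in the Taylor expansion of order $\nu$ of $\hat q(t\theta_0+th)$ about $t\theta_0$. For $0\le t\le1/r$, its squared modulus is at most $C(tr)^{2\nu+2}V(t\theta_0)$. For $t>1/r$, it is at most $CV(t\theta)+C(tr)^{2\nu}V(t\theta_0)$. Negative $t$ are covered by symmetry. Hence (6.2) yields
$$r^{-2\gamma}\|\rho_h\|_2^2\le C\int_0^\infty\min(1,tr)^{2(\nu+1-\gamma)}t^{2\gamma}V(t\theta_0)\,dt+o(1).$$
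This tends to zero by (6.1) and dominated convergence. The $L_1$ bound follows because all supports lie in one compact interval.

*The case $\gamma<1$.* Here $H^2(g_\theta,g)\le\|g_\theta-g\|_1=o(r^\gamma)$.

*The case $1\le\gamma<2$.* Write (6.3) as $g_\theta=g+h^\top a+\rho_h$, and let $A=\max_i|a_i|$. Taking $h$ along the coordinate axes, with both signs, and using $g_\theta\ge0$, we find
$$\int(uA-g)_+\le Cu^\gamma$$
for small $u>0$. This extends to all $u>0$, because $A$ is integrable and $\gamma\ge1$. Restricting the integral below to $u\ge\max(r,2g/A)$ shows that
$$\min(rA,r^2A^2/g)\le4r^2\int_r^\infty(uA-g)_+u^{-3}\,du .$$
Now compare both $g_\theta$ and $g$ with $(g+h^\top a)_+$, using $(\sqrt x-\sqrt y)^2\le\min(|x-y|,|x-y|^2/y)$. This gives
$$H^2(g_\theta,g)\le2\|\rho_h\|_1+Cr^2\int_r^\infty u^{\gamma-3}\,du=O(r^\gamma).$$

*The case $\gamma=2$.* Write (6.3) as $g_\theta=g+h^\top a+h^\top bh+\rho_h$, with an integrable matrix function $b$. The functions $\psi_j$, including $g$, lie in $W^{2,2}$ and hence have continuously differentiable versions. Since $X$ is bounded, $|\psi_j|\le Mg$ for some constant $M$. The derivative of a Sobolev function vanishes almost everywhere on its zero set. Thus $a$ and $b$ vanish almost everywhere on $\{g=0\}$.

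We next recall the argument behind the Lions–Villani inequality. If $u\ge0$ lies in $W^{2,2}$ and has compact support, then integration by parts gives, for $\epsilon>0$,
$$\int\frac{(u')^4}{(u+\epsilon)^2}=3\int\frac{(u')^2u''}{u+\epsilon}.$$
By the Cauchy–Schwarz inequality, the left-hand side is at most $9\int(u'')^2$. Hence $(u')^2/u$ is square-integrable, and so integrable, on the bounded set $\{u>0\}$.

Taking $u=g$ shows that $g$ has finite Fisher information. Taking $u=Mg+\psi_j\le2Mg$ with $|j|=1$ then shows that $\dot g=\mathbf 1[g>0]\,a/(2\sqrt g)$ is square-integrable.

Let $\tilde g_h=(g+h^\top a+h^\top bh)_+$. Then $\int(\sqrt{g_\theta}-\sqrt{\tilde g_h})^2\le\|\rho_h\|_1=o(r^2)$. The function
$$r^{-1}\big|\sqrt{\tilde g_h}-\sqrt g-h^\top\dot g\big|$$
tends to zero almost everywhere. Comparison with $(g+h^\top a)_+$ bounds it by the square-integrable function $\|b\|^{1/2}+3\|\dot g\|$. So it tends to zero in $L_2$. For unit vectors $\theta$ we have $h^\top\theta_0=-r^2/2$, and therefore (G2) holds with $\dot g_{\theta_0}=(I_p-\theta_0\theta_0^\top)\dot g$. $\square$

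**Proof of Theorem 2.2(ii).** Put $\tau=\min(\beta/d,1)$ and $\tau_l=\tau l/(l+1)$. By part (i), it suffices to make the dimension of $E_\gamma$ at least $d\tau$. We choose stages $l=1,2,\dots$ inductively, with $\ell_0=0$.

Since $\alpha+d\tau_l/2<\gamma$, we can take $N_l$ so large that $L_l=\lceil\tau_lN_l\rceil$ satisfies $L_l\le N_l-6$ and $\alpha+e_l<\gamma$. Let
$$T_l=2^{-m_lN_lL_l}\mathbb Z^d\cap[0,1)^d .$$
Choose $m_l>\ell_{l-1}$ so large that this is a stage and that the point $r_l=\sigma_l\delta_lB_l$ of its range satisfies $r_l^{\alpha+e_l-\gamma}\ge l$. For the density given by Proposition 5.1, every $\theta_0\in\Theta$ served by all these stages belongs to $E_\gamma$.

Define a set $J_*$ of positive integers as follows. Within $(\ell_{l-1},\ell_l]$ it consists of all integers up to $m_lN_lL_l$, and of the elements of the set $J$ of stage $l$ beyond that point. Let $D$ be the compact set of all $\eta\in[0,1]^d$ whose coordinates have the form $\sum_{i\in J_*}\xi_i2^{-i}$ with $\xi_i\in\{0,1\}$.

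For $\eta\in D$, the digits up to position $m_lN_lL_l$ form an element of $T_l$. The following digits up to position $\ell_l$ form a slope of stage $l$. The remaining digits contribute at most $\delta_l$ to each coordinate. Hence the bi-Lipschitz map $\eta\mapsto(1,\eta)/\|(1,\eta)\|$ sends $D$ into $E_\gamma$.

It remains to bound the dimension of $D$. Let $\omega(i)=\#(J_*\cap[1,i])$, and omit the subscript $l$ from $m,N,L,k,\mu$. If $mNL<i\le\ell_l$, then $mNb<i\le mN(b+1)$ for some $b$ with $L\le b\le k$. Since $\ell_{l-1}<m$ and $N\ge L+6$, we have
$$\omega(i)\ge mNL-\ell_{l-1}+(b-L)L\mu\ge(b+1)L\mu\ge i\,\tau_l\,\mu/m .$$
On the subsequent stretch, where all integers belong to $J_*$, the ratio $\omega(i)/i$ does not decrease. Thus $\liminf_i\omega(i)/i\ge\tau$.

Choosing the digits $\xi_i$ by independent fair coin tosses defines a probability measure on $D$. It gives each half-open dyadic cube of side $2^{-i}$ mass at most $2^{-d\omega(i)}$. By the mass distribution principle, $D$ has Hausdorff dimension at least $d\tau=\min(\beta,p-1)$. $\square$
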